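# Sparsity bounds for learning the kernel which do not depend on the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal kernel in the convex hull of a continuously parameterized family can be formed from $m+1$ basic kernels, where $m$ is the sample size. We remove $m$ from this bound for Gaussians of variable width. Suppose that the inputs lie on a sphere of radius $R$, the widths are at least $\sigma$ and the model has an offset. Then every nontrivial solution uses at most $1+R^2/\sigma^2$ Gaussians, for all data, losses and regularization parameters, and this bound is asymptotically exact. General inputs cost an additional logarithmic term. Without an offset $m/2$ Gaussians may be required, but for samples from a fixed distribution satisfying mild conditions we again bound their number along the entire regularization path.

## 1 Introduction

The subject of this paper is the number of basic kernels which enter into an optimal kernel. Micchelli and Pontil [15] consider the problem

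$$\min\Big\{\sum_{j\in\mathbb N_m}A(y_j,f(x_j))+\mu\|f\|_K^2\ :\ f\in\mathcal H_K,\ K\in\mathcal K\Big\},\tag{1.1}$$

where $\mathbb N_m=\{1,\dots,m\}$, $A$ is a loss function and $\mathcal K$ is the convex hull of a family of basic kernels. They identify it with regularization in a feature space and show, as in [2], that $m+1$ basic kernels suffice. They then ask how the solution, and in particular the number of its components, changes with $\mu$. This count comes from Carathéodory's theorem, and counts of this kind [14] are still the standard ones, see [10]. Yet computations with Gaussians typically select only a few kernels [1, 2, 7]. We give an explanation which covers classification labels, the hinge loss and all values of $\mu$ at once.

Related questions have been studied in several fields. In machine learning, the analysis of sparse kernel selection assumes a sparse target and conditions on the dependence between the kernels [3, 12]. In statistics, it is known that the number of components of the lasso need not be monotone in $\mu$ [6]. The work closest to ours concerns the nonparametric maximum likelihood estimator of a Gaussian location mixture. Polyanskiy and Wu [16] bound its number of atoms by a multiple of the squared range of the data, by counting zeros of the function which certifies optimality. Jiang [9] and Han, Shen and Wu [8] obtain polylogarithmic bounds in several dimensions from random weights or random samples, and [8] also obtains a bounded count for finite mixtures. We follow [16] in counting zeros. The obstacle is that our certificate, unlike theirs, can be constant. We know of no earlier bound for an exactly optimal Gaussian kernel which is free of $m$ and valid for all data.

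Section 2 states the main result. It concerns (1.1) with the unpenalized offset which is customary for support vector machines [4, 13]. Section 3 applies it to these machines and to Laplace kernels, and Section 4 shows that its hypotheses cannot be omitted. In Section 5 we return to (1.1) itself, without an offset. The main result is proved in Section 6, and Section 7 lists some open questions.

We remark that the sharp constant comes from an extremal problem of sieve theory. The upper bound uses a polynomial of Selberg, and the lower bound amounts to showing that no polynomial does substantially better.

## 2 Main result

We begin with notation.

### 2.1 Mixtures of Gaussians

Let $\mathcal X$ be a subset of a real Hilbert space, let $\Theta=[a,b]$ with $0<a<b$, and set

$$G(\theta)(x,x')=e^{-\theta\|x-x'\|^2}.$$

The width $\sigma$ corresponds to $\theta=1/(2\sigma^2)$. We write $\mathcal M(\Theta)$ for the probability measures on $\Theta$. For $p\in\mathcal M(\Theta)$ we put $K_p=\int_\Theta G(\theta)\,dp(\theta)$, and $s(p)$ denotes the number of points, possibly infinite, in the support of $p$.

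Given inputs $\mathbf x=(x_j:j\in\mathbb N_m)$, we write $K_{\mathbf x}$ for the matrix of a kernel $K$ at these inputs and $I_{\mathbf x}f=(f(x_j):j\in\mathbb N_m)$. The inner product of $\mathbb R^m$ is $(\cdot,\cdot)$, and $\mathbf 1$ is the vector of ones. With each $c\in\mathbb R^m$ we associate the function

$$F_c(\theta):=(c,G_{\mathbf x}(\theta)c)=\sum_{i,j\in\mathbb N_m}c_ic_je^{-\theta\|x_i-x_j\|^2},\qquad\theta\ge0.$$

### 2.2 Regularization with an offset

Let $Q:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be any function, not necessarily convex, and let $B:\mathbb R_+\to\mathbb R$ be strictly increasing. We consider the problem

$$\min\big\{Q(I_{\mathbf x}f+\beta\mathbf 1)+B(\|f\|_{K_p}^2)\ :\ p\in\mathcal M(\Theta),\ f\in\mathcal H_{K_p},\ \beta\in\mathbb R\big\}.\tag{2.1}$$

The problem *without offset* is obtained by fixing $\beta=0$. The *square loss problem* has $Q(v)=\|y-v\|_2^2$ and $B(t)=\mu t$.

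**Definition 2.1.** *A solution is a triple $(p,f,\beta)$ which attains a finite minimum in (2.1), and $p$ is then called an optimal measure. The solution is nontrivial if $f\neq0$.*

If $f=0$ is optimal then every measure is optimal, and there is nothing to count. The following is our main result.

**Theorem 2.1.** *Let $R>0$ and $T:=2bR^2$.*

1. *If the inputs lie on a sphere of radius $R$, then every nontrivial solution of (2.1) satisfies*
$$s(p)\le1+T.$$
2. *Let $\mu>0$ and let $\ell$ be an integer with $1\le\ell\le T-\frac32T^{1/3}$. There are inputs on a sphere of radius $R$, and outputs, for which the square loss problem has a unique optimal measure, and this measure has exactly $\ell$ atoms.*

In terms of the smallest width $\sigma$ we have $T=R^2/\sigma^2$. Thus the worst case number of Gaussians is $(1+o(1))R^2/\sigma^2$ as $R/\sigma\to\infty$. The upper bound does not involve the sample size, the dimension, the outputs, the loss or the regularization parameter. For arbitrary inputs we have a companion result.

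**Theorem 2.2.** *If the inputs have diameter at most $D$, then every nontrivial solution of (2.1), written as $f=\sum_jc_jK_p(x_j,\cdot)$, satisfies*

$$s(p)\le1+\frac e2\,bD^2+\log\frac{\|c\|_1}{\|f\|_{K_p}}.$$

### 2.3 The certificate

We shall use three lemmas. The first two are versions of the optimality conditions in [2, 14, 15], and hold with or without offset.

**Lemma 2.1.** *Every solution has the form $f=\sum_jc_jK_p(x_j,\cdot)$. With $M:=\|f\|_{K_p}^2$, we have $F_c\le M$ on $\Theta$ and $F_c=M$ on the support of $p$. If there is an offset, then $(c,\mathbf 1)=0$.*

**Proof.** Merging repeated inputs and adding their coefficients changes neither $F_c$ nor $(c,\mathbf 1)$. So we may assume that the inputs are distinct, in which case all the matrices are positive definite.

Let $v=I_{\mathbf x}f+\beta\mathbf 1$. Since $B$ is strictly increasing, the solution has least norm among all triples with fitted vector $v$. For a fixed kernel $K$ the least squared norm is

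$$J(K)=\max\{2(c,v)-(c,K_{\mathbf x}c):(c,\mathbf 1)=0\},$$

where the constraint is dropped if there is no offset. The maximizer $c$ is unique, depends smoothly on $K_{\mathbf x}$, and is the coefficient vector of the function of least norm. Hence the derivative of $J((1-\varepsilon)K_p+\varepsilon G(\theta))$ at $\varepsilon=0$ is $M-F_c(\theta)$, and this must be nonnegative. Since $\int F_c\,dp=M$, equality holds on the support of $p$. ■

**Lemma 2.2.** *Let $c\in\mathbb R^m$, with $(c,\mathbf 1)=0$ if there is an offset. Let $p^*$ be supported on the set $\Theta(c)$ of maximizers of $F_c$ over $\Theta$, and put $y=\mu c+(K_{p^*})_{\mathbf x}c$. Then $p^*$ is optimal for the square loss problem. Moreover, in every solution $p$ is supported on $\Theta(c)$ and*

$$(K_p)_{\mathbf x}c+\beta\mathbf 1=(K_{p^*})_{\mathbf x}c.$$

**Proof.** For any triple, set $v=I_{\mathbf x}f+\beta\mathbf 1$. Because $(c,v)=(c,I_{\mathbf x}f)$, the objective equals

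$$\|y-v-\mu c\|_2^2+\mu\Big\|f-\sum_jc_jK_p(x_j,\cdot)\Big\|_{K_p}^2-\mu\int_\Theta F_c\,dp+2\mu(c,y)-\mu^2\|c\|_2^2.$$

The choice $p=p^*$, $f=\sum_jc_jK_{p^*}(x_j,\cdot)$, $\beta=0$ minimizes the first three terms simultaneously. Therefore every solution does so. ■

**Lemma 2.3.** *Suppose that the inputs have diameter at most $D$ and that, for a constant $M$, the function $F_c-M$ has at least $N\ge1$ zeros in $[0,\Omega]$, counted with multiplicity. Then*

$$|F_c(\theta)-M|\le\|c\|_1^2\,\big(e\Omega D^2/N\big)^N,\qquad\theta\in[0,\Omega].$$

**Proof.** We have $|F_c^{(N)}|\le\|c\|_1^2D^{2N}$ on $[0,\infty)$. Apply the remainder formula for Hermite interpolation at $N$ of the zeros, and use $N!\ge(N/e)^N$. ■

The proofs of Theorems 2.1 and 2.2 are given in Section 6, after we have discussed their consequences and limits.

## 3 Practical examples: support vector machines and Laplace kernels

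Theorem 2.1 applies directly to normalized inputs. For instance, a support vector machine on unit vectors, with widths $\sigma\ge1/2$, combines at most five Gaussians in any nontrivial solution, however large the sample is. The theorem also applies to binary inputs, since $\{0,1\}^d$ lies on a sphere with $R^2=d/4$.

For general inputs, the logarithm in Theorem 2.2 can be expressed through familiar quantities. From now on we set $\lambda:=2\mu/m$, so that the objective in (1.1) is proportional to the mean loss plus $\frac\lambda2\|f\|_K^2$.

**Corollary 3.1.** *Suppose that the inputs have diameter at most $D$ and that the model has an offset.*

1. *If both classes are present and the optimal hard margin classifier has margin $\gamma=1/\|f\|_{K_p}$, then*
$$s(p)\le1+\tfrac e2bD^2+\log(1/\gamma).$$
2. *Let $A(y,\cdot)$ be convex and $1$-Lipschitz, as the hinge and logistic losses are. If the mean loss of a solution is smaller by $\Delta>0$ than that of the best constant, then*
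$$s(p)\le1+\tfrac e2bD^2+\log\frac1{\lambda\Delta}.$$

**Proof.** We use the optimality conditions for the fixed kernel $K_p$. In the first case $y_jc_j\ge0$ and $(c,\mathbf 1)=0$, and $y_j(f(x_j)+\beta)=1$ whenever $c_j\ne0$. Hence $\|f\|_{K_p}^2=\sum_jc_jf(x_j)=\|c\|_1$.

In the second case $-\lambda mc_j$ is a subgradient of the loss, so $\|c\|_1\le1/\lambda$. Since $|f(x)|\le\|f\|_{K_p}$ for all $x$, we also have $\Delta\le\|f\|_{K_p}$. ■

The sphere in Theorem 2.1 may lie in any Hilbert space. For Laplace kernels this removes the need to normalize the inputs.

**Corollary 3.2.** *Replace the Gaussians in (2.1) by $e^{-\theta\|x-x'\|_1}$, with inputs in $[0,1]^d$. Then every nontrivial solution has $s(p)\le1+bd/2$. For the kernels $e^{-\theta\|x-x'\|_2}$, with inputs in a ball of radius $r$ in $\mathbb R^d$, it has $s(p)\le1+br\sqrt{\pi d/2}$.*

**Proof.** The map $\iota(x)=\frac12\operatorname{sgn}(x-\cdot)$ from $[0,1]$ to $L^2[0,1]$ satisfies $\|\iota(x)\|^2=\frac14$ and $\|\iota(x)-\iota(x')\|^2=|x-x'|$. The direct sum of $d$ copies turns the first family into Gaussians on a sphere with $R^2=d/4$.

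For the second family, center the ball at the origin. Let $u$ be uniform on the unit sphere and put $\kappa=1/\mathbb E|u_1|\le\sqrt{\pi d/2}$. The functions $\iota(x)(u,t)=\frac12\sqrt\kappa\operatorname{sgn}((u,x)-t)$, $t\in[-r,r]$, satisfy $\|\iota(x)-\iota(x')\|^2=\|x-x'\|_2$ and lie on a sphere with $R^2=\kappa r/2$. ■

The proof of Theorem 2.1 also applies when $\Theta$ is any compact subset of $(0,\infty)$, such as a finite grid of widths. It shows that, for every $b>0$, at most $1+4bR^2$ atoms lie in $(0,b]$, whatever narrower Gaussians are allowed.

## 4 The roles of the offset and of the sphere

We first recall some standard facts about the space $\mathcal H:=\mathcal H_{G(b)}$ on $\mathbb R^d$, see [19, Ch. 4]. Its elements are real analytic and vanish at infinity, and their restrictions to a compact set are dense among the continuous functions there. Every bounded sequence in $\mathcal H$ has a subsequence which converges locally uniformly to an element of $\mathcal H$. Finally, comparing Fourier transforms shows that $(b/a)^{d/2}G(b)-K_p$ is a kernel. Hence

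$$\|f\|_{\mathcal H}\le(b/a)^{d/4}\|f\|_{K_p},\qquad p\in\mathcal M(\Theta).\tag{4.1}$$

In the two examples below, $p^*$ is the uniform measure on $\Theta$.

**Example 1.** *Without an offset, $m/2$ Gaussians may be required, even on a circle.*

Choose inputs for which the numbers $r_j=\|x_j-x_1\|^2$, $j\in\mathbb N_m$, are distinct, and let $c=(1,0,\dots,0)$. Then $F_c\equiv1$. For the outputs of Lemma 2.2, every optimal $p$ gives each of the $m$ functions $e^{-\theta r_j}$ the same integral as $p^*$ does.

Suppose that $2s(p)<m$. Then some nonzero combination of $2s(p)+1$ of these functions has a double zero at every atom of $p$. Such a combination has at most $2s(p)$ real zeros, counted with multiplicity, so it does not change sign. Its integral vanishes for $p$ but not for $p^*$, a contradiction.

**Example 2.** *With an offset and inputs in $[0,1]$, the number of Gaussians is unbounded. Hence the last term in Theorem 2.2 cannot be dropped.*

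Let $x_1=0,x_2,\dots$ be dense in $[0,1]$. Let $(p_m,f_m,\beta_m)$ be an interpolant of least norm to the function $K_{p^*}(0,\cdot)$ at the first $m$ inputs. This is an instance of (2.1), and $\|f_m\|_{K_{p_m}}\le1$. By (4.1), along a subsequence $f_m\to f\in\mathcal H$ pointwise and $\beta_m\to\beta$.

The identity $f+\beta=K_{p^*}(0,\cdot)$ holds on $[0,1]$, and so on $\mathbb R$ by analyticity. Letting $x\to\infty$ gives $\beta=0$. Therefore $f_m(0)\to1$ and

$$\|f_m-K_{p_m}(0,\cdot)\|_{K_{p_m}}^2\le2-2f_m(0)\to0.$$

It follows that $K_{p_m}(0,x)\to K_{p^*}(0,x)$ for every $x$, so that $p_m\to p^*$ weakly along the subsequence. This forces $s(p_m)\to\infty$.

## 5 Regularization without an offset

We now show that the behavior in Example 1 does not occur for large samples from a broad class of distributions. Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R$ be compact, and let $P$ be a probability measure on $\mathcal X\times\mathcal Y$. We consider two cases.

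- **(E)** The input marginal has a density with respect to Lebesgue measure.
- **(S)** The set $\mathcal X$ is a sphere, $d\ge2$, and the input marginal has a density with respect to surface measure.

Let $A\ge0$ be continuous, and convex in its second variable. We assume that every subgradient $\xi$ of $A(y,\cdot)$ at $v$ satisfies $\xi^2\le C_A(1+A(y,v))$ for a constant $C_A$. This holds for the hinge, logistic and square losses. On the risk $\mathcal R(f)=\int A(y,f(x))\,dP$ we impose two conditions.

- **(i)** If $g\in\mathcal H$ is nonzero $P$-almost everywhere, then $\mathcal R(tg)\to\infty$ as $t\to\infty$.
- **(ii)** The risk $\mathcal R$ has no minimizer in $\mathcal H$.

For the square loss, (i) is automatic and (ii) says that the regression function is not in $\mathcal H$. For the hinge loss, let $\eta(x)=P(y=1\,|\,x)$. Both conditions hold as soon as each of the sets $\{0<\eta<\frac12\}$ and $\{\frac12<\eta<1\}$ has positive probability. Indeed, $yg(x)<0$ then has positive probability, which gives (i). By density, a minimizer in $\mathcal H$ would minimize the hinge risk among all functions. It would therefore equal $-1$ and $1$ on two sets of positive measure, which is impossible for an analytic function.

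**Theorem 5.1.** *Under these hypotheses there are a constant $C$ and a weak neighborhood $\mathcal U$ of $P$ with the following property. For every sample in $\mathcal X\times\mathcal Y$ whose empirical measure lies in $\mathcal U$, and every $\lambda>0$, every optimal measure for (1.1) satisfies*

$$s(p)\le C\log(2+1/\lambda)\ \text{ in case (E)},\qquad s(p)\le C\ \text{ in case (S)}.$$

*In particular, for independent draws from $P$, almost surely these bounds hold for all large $m$ and all $\lambda>0$ simultaneously.*

**Proof.** Suppose not. Then there are samples whose empirical measures $P_n$ converge weakly to $P$, parameters $\lambda_n$, and solutions $(p_n,f_n)$ with $s(p_n)\ge N_n$. Here $N_n=\lceil n\log(2+1/\lambda_n)\rceil$ in case (E) and $N_n=n$ in case (S). Write $\mathcal R_n$ for the empirical risk and $t_n=\|f_n\|_{K_{p_n}}$. Below, $n$ is large and the constants $C$ do not depend on $n$.

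*Step 1: the coefficients.* We have $f_n=\sum_jc_jK_{p_n}(x_j,\cdot)$ with $c_j=-\xi_j/(\lambda_nm)$, where $\xi_j$ is a subgradient of $A(y_j,\cdot)$ at $f_n(x_j)$. Since $\mathcal R_n(f_n)\le\mathcal R_n(0)$, we have $\frac1m\sum_j\xi_j^2\le C$.

For $h\in\mathcal H$, Lemma 2.1 gives $|\sum_jc_jh(x_j)|\le F_c(b)^{1/2}\|h\|_{\mathcal H}\le t_n\|h\|_{\mathcal H}$. Also $\sum_jc_jf_n(x_j)=t_n^2\ge0$. The subgradient inequality therefore yields

$$\mathcal R_n(h)\ge\mathcal R_n(f_n)-\lambda_nt_n\|h\|_{\mathcal H},\qquad h\in\mathcal H.\tag{5.1}$$

By (ii) we can fix $h$ with $\mathcal R(h)<\mathcal R(0)$. If $t_n\le1$, then $\mathcal R_n(f_n)\ge\mathcal R_n(0)-Ct_n$. Hence (5.1) implies that $t_n\ge1/(C(1+\lambda_n))$, and this also holds when $t_n>1$.

We may thus define $\hat c=c/t_n$, $F_n=F_{\hat c}$ and $g_n=f_n/t_n$. Then $F_n\le1$ on $\Theta$, with equality at $N_n$ or more points, and

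$$\Lambda_n:=\|\hat c\|_1\le\frac C{\lambda_nt_n}\le C(1+1/\lambda_n).\tag{5.2}$$

By (4.1) we may assume that $g_n\to g\in\mathcal H$ locally uniformly. We claim that

$$\liminf_nF_n(\theta)\ge1\ \text{ for all }\theta>0,\qquad g\ne0\quad P\text{-almost everywhere}.\tag{5.3}$$

*Step 2: proof of (5.3) in case (S).* Center the sphere at the origin, let $R$ be its radius, and put $\tau=2\theta R^2$ and $T=2bR^2$. Then $e^\tau F_n(\theta)=U_n(\tau):=\sum_{k\ge0}\alpha_{n,k}\tau^k/k!$, where

$$\alpha_{n,k}=R^{-2k}\Big\|\sum_j\hat c_jx_j^{\otimes k}\Big\|^2\ge0.$$

The function $\varphi_n=e^\tau-U_n$ has at least $n$ zeros in $[2aR^2,T]$, and all its derivatives are at most $e^T$ on $[0,T]$. The interpolation remainder formula gives

$$(-1)^N\varphi_n(\tau)\le e^TT^N/N!,\qquad\tau\in[0,2aR^2],\quad N\le n.$$

Taking $N=n$ and $N=n-1$ shows that $U_n\to e^\tau$ on this interval. Moreover $|U_n|\le U_n(T)\le e^T$ on the disc $|\tau|\le T$. By Vitali's theorem, $\alpha_{n,k}\to1$ for every $k$, and Fatou's lemma gives the first part of (5.3).

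The case $k=0$ says that $|(\hat c,\mathbf 1)|\to1$. The mean of $g_n$ over the sphere is $(\hat c,\mathbf 1)$ times a number not less than $e^{-4bR^2}$. So the analytic function $g$ does not vanish identically on the sphere, and its zeros there form a null set.

*Step 3: proof of (5.3) in case (E).* Let $D$ be the diameter of $\mathcal X$ and $\Omega_n=N_n/(e^2D^2)$. Then $\Omega_n\to\infty$ and, by (5.2), $\log\Lambda_n=o(\Omega_n)$. Lemma 2.3 gives

$$|F_n-1|\le\Lambda_n^2e^{-N_n}\to0\quad\text{on }[0,\Omega_n].$$

This proves the first part of (5.3), and again $|(\hat c,\mathbf 1)|\to1$.

To see that $g\not\equiv0$, we show that the mass of $g_n$ does not escape to infinity. Let $\gamma_\theta(z)=(\theta/\pi)^{d/2}e^{-\theta\|z\|^2}$ and $u_\theta=\sum_j\hat c_j\gamma_\theta(\cdot-x_j)$. We use three facts:

- $u_\theta=u_{2\theta}*\gamma_{2\theta}$;
- the mass of $\gamma_{2\theta}$ outside the ball of radius $r$ is at most $2^{d/2}e^{-\theta r^2}$;
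- $|u_\theta|\le\theta^{d/2}F_n(\theta)^{1/2}\le2\theta^{d/2}$ for $\theta\le\Omega_n$, by the Cauchy–Schwarz inequality in $\mathcal H_{G(\theta)}$.

Writing $S(\theta,\rho)=\sup\{|u_\theta(z)|:\operatorname{dist}(z,\mathcal X)\ge\rho\}$, we obtain, for $2\theta\le\Omega_n$,

$$S(\theta,\rho)\le S(2\theta,\rho-r)+2(4\theta)^{d/2}e^{-\theta r^2}.$$

Fix $\theta\in\Theta$ and $\rho\ge1$. Apply this inequality successively at $2^k\theta$ with $r_k=(4/5)^k\rho/10$, for $k=0,1,\dots$, until the parameter lies in $(\Omega_n/2,\Omega_n]$. Since $\sum_kr_k\le\rho/2$, the result is

$$S(\theta,\rho)\le\Lambda_n\Omega_n^{d/2}e^{-\Omega_n\rho^2/8}+C\sum_{k\ge0}2^{kd/2}e^{-a(32/25)^k\rho^2/100}\le Ce^{-a\rho^2/200}.$$

As also $|g_n|\le1$, the functions $g_n=\int(\pi/\theta)^{d/2}u_\theta\,dp_n(\theta)$ have a common integrable majorant. Their integrals are $(\hat c,\mathbf 1)\int(\pi/\theta)^{d/2}dp_n$. Hence $|\int g|\ge(\pi/b)^{d/2}$, and $g\ne0$ almost everywhere by analyticity.

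*Step 4: the contradiction.* By the Cauchy–Schwarz inequality,

$$(\lambda_nt_n)^2F_n(\theta)=\frac1{m^2}\sum_{i,j}\xi_i\xi_jG(\theta)(x_i,x_j)\le C\Big(\iint G(2\theta)\,dP_n\,dP_n\Big)^{1/2}.$$

Let $n\to\infty$ and then $\theta\to\infty$. The input marginal has no atoms, so (5.3) gives $\lambda_nt_n\to0$.

By convexity, $\mathcal R_n(tg_n)\le\mathcal R_n(0)$ for $0\le t\le t_n$. If $t_n$ were unbounded, we would get $\mathcal R(tg)\le\mathcal R(0)$ for every $t>0$, contrary to (i) and (5.3). So along a subsequence $t_n\to t$ and $f_n\to tg$ uniformly on $\mathcal X$. Passing to the limit in (5.1) shows that $tg$ minimizes $\mathcal R$ over $\mathcal H$, contrary to (ii). ■

## 6 Proof of the main result

We first prove the two upper bounds and then construct the extremal data.

**Proof of Theorem 2.2.** By Lemma 2.1, $F_c(0)=(c,\mathbf 1)^2=0$, while $M>0$. Thus the entire function $F_c-M$ is not identically zero, and $s(p)$ is finite. Every atom in the interior of $\Theta$ is a maximum of $F_c$, and so is at least a double zero. Hence there are at least $N=2s(p)-2$ zeros in $\Theta$.

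Put $\Lambda=\|c\|_1/\sqrt M\ge1$. We may assume that $N\ge1$. Lemma 2.3 at $\theta=0$, with $\Omega=b$, gives

$$2\log\Lambda\ge N\log\frac N{ebD^2}\ge N-ebD^2,$$

where we used $\log u\ge1-1/u$. ■

On a sphere the size of $c$ plays no role, because of the next lemma.

**Lemma 6.1.** *Let $M,T>0$. Suppose that $\alpha_0=0$, that $\alpha_k\ge0$ for $k\ge1$, and that*

$$\varphi(\tau)=\sum_{k\ge0}(M-\alpha_k)\frac{\tau^k}{k!}$$

*is entire. Then $\varphi$ has at most $2\lfloor T\rfloor+1$ zeros in $(0,T]$, counted with multiplicity.*

**Proof.** Let $\ell=\lfloor T\rfloor+1$. The Charlier polynomial

$$C_\ell(k)=\sum_{i=0}^\ell\binom\ell i\binom ki\,i!\,(-T)^{-i}$$

has only real zeros, and is orthogonal to all polynomials of lower degree for the weights $T^k/k!$, $k\ge0$, see [20]. Since $C_\ell(0)=1$ and $C_\ell(1)=1-\ell/T<0$, it has a zero $z_0\in(0,1)$. Put

$$W(k)=\frac{C_\ell(k)}{k-z_0},\qquad V(k)=(k-1)W(k)^2.$$

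The polynomial $V$ has degree $2\ell-1$, has only real zeros, and is nonnegative for $k\ge1$. Since $V=C_\ell W+(z_0-1)W^2$, orthogonality gives

$$\sum_{k\ge0}V(k)\frac{T^k}{k!}=(z_0-1)\sum_{k\ge0}W(k)^2\frac{T^k}{k!}<0.\tag{6.1}$$

Suppose that $\varphi$ has at least $2\ell$ zeros in $(0,T]$. For real $z$ we have $(\tau\frac d{d\tau}-z)\varphi=\tau^{z+1}(\tau^{-z}\varphi)'$. By Rolle's theorem, such an operator lowers the number of zeros in $(0,T]$ by at most one. Consequently $V(\tau\frac d{d\tau})\varphi$ vanishes at some $\tau\in(0,T]$. At that point

$$0=\sum_{k\ge0}V(k)(M-\alpha_k)\frac{\tau^k}{k!}\le M\sum_{k\ge0}V(k)\frac{\tau^k}{k!}\le M\sum_{k\ge0}V(k)\frac{T^k}{k!},$$

which contradicts (6.1). ■

**Proof of Theorem 2.1, part 1.** Center the sphere at the origin and put $\tau=2\theta R^2$. With $c$ and $M$ as in Lemma 2.1,

$$F_c(\theta)=e^{-\tau}\sum_{k\ge0}\alpha_k\frac{\tau^k}{k!},\qquad\alpha_k=R^{-2k}\Big\|\sum_jc_jx_j^{\otimes k}\Big\|^2.$$

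The offset gives $\alpha_0=(c,\mathbf 1)^2=0$, so Lemma 6.1 applies to $e^\tau(M-F_c)$. As in the previous proof, this function has at least $2s(p)-2$ zeros in $(0,T]$. Hence $2s(p)-2\le2\lfloor T\rfloor+1$, that is, $s(p)\le\lfloor T\rfloor+1$. ■

Polynomials of the form $(k-1)W(k)^2$ are those of Selberg's lower bound sieve. To find the least degree of a polynomial which is nonnegative on the positive integers and makes the sum in (6.1) negative is his model problem, see [18] and [5]. For the second part of the theorem we need to know that this degree cannot be much below $2T$. We prove a binomial version. The factor two agrees with the threshold for weighted approximation on discs found by Pritsker and Varga [17], but we do not know a reference for the estimate below.

In the rest of this section we assume that $1\le\ell\le T-\frac32T^{1/3}$, and we put $\zeta_*=\tanh(T/d)$.

**Lemma 6.2.** *For all sufficiently large $d$, every nonzero real polynomial $V$ of degree less than $2\ell$ which is nonnegative on $\mathbb N_d$ satisfies*

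$$\sum_{k=0}^dV(k)\binom dk\zeta_*^k>0.$$

**Proof.** Let $n=2\ell-1<d$ and suppose that the sum is not positive. Since $V$ cannot vanish on all of $\mathbb N_d$, we have $V(0)<0$. Hence

$$\psi(z):=\frac1{V(0)}\sum_{k=0}^dV(k)\binom dk(\zeta_*z)^k=1-\sum_{k\in\mathbb N_d}w_kz^k,$$

with $w_k\ge0$ and $\sum_kw_k\le1$. Therefore $\operatorname{Re}\psi>0$ in the open unit disc.

Expanding $V$ in the polynomials $\binom ki$, $i\le n$, shows that

$$\psi(z)=(1+\zeta_*z)^{d-n}r(z),\qquad\deg r\le n.$$

Every zero $\omega$ of $r$ has $|\omega|\ge1$, and so $\operatorname{Re}\frac z{z-\omega}\le\frac12$ for $|z|<1$. Summing over the zeros gives the classical inequality $\frac d{dt}\arg r(\varrho e^{it})\le n/2$ for $\varrho<1$.

Let $\delta=\frac32T^{-1/3}$, which is less than $\pi/2$ because $T>1$. As $t$ runs from $\pi-\delta$ to $\pi+\delta$, the argument of $r(\varrho e^{it})$ increases by at most $n\delta$. The argument of $\psi(\varrho e^{it})$ decreases by less than $\pi$, because $\operatorname{Re}\psi>0$. Computing the decrease of the argument of $(1+\zeta_*z)^{d-n}$ and letting $\varrho\to1$, we obtain

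$$2(d-n)\arctan\frac{\zeta_*\sin\delta}{1-\zeta_*\cos\delta}\le n\delta+\pi.\tag{6.2}$$

The left side tends to $2T\sin\delta$ as $d\to\infty$. On the other hand, $\sin\delta\ge\delta-\delta^3/6$ gives

$$\frac{2T\sin\delta-\pi}\delta\ge2T-\Big(\frac34+\frac{2\pi}3\Big)T^{1/3}>2T-3T^{1/3}>n.$$

So (6.2), which does not involve $V$, fails for all large $d$. ■

We fix such a $d$. The exchange step in the next proof is the classical one for principal representations [11].

**Lemma 6.3.** *Let $\zeta_1,\dots,\zeta_\ell\in(0,1)$ be distinct and sufficiently close to $\zeta_*$. There is a polynomial $U(\zeta)=\sum_{k\in\mathbb N_d}\alpha_k\zeta^k$ with nonnegative coefficients, at least $\ell$ of them positive, such that $U(\zeta)\le(1+\zeta)^d$ for $\zeta>0$, with equality exactly at $\zeta_1,\dots,\zeta_\ell$.*

**Proof.** For a polynomial $E$, let $\mathcal LE\in\mathbb R^{2\ell}$ list its divided differences on the initial segments of $(\zeta_1,\zeta_1,\dots,\zeta_\ell,\zeta_\ell)$. This vector depends continuously on the nodes. We claim that, for nodes close to $\zeta_*$, the vector $\mathcal L(1+\zeta)^d$ lies in the convex cone generated by $\mathcal L\zeta^k$, $k\in\mathbb N_d$.

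Otherwise there is a sequence of nodes tending to $\zeta_*$, and for each of them a unit linear functional which is nonnegative on the generators and negative on that vector. Pass to a limit of these functionals. When all nodes equal $\zeta_*$ we have $\mathcal L\zeta^k=\big(\binom ki\zeta_*^{k-i}:0\le i<2\ell\big)$. The limit functional therefore takes the value $V(k)\zeta_*^k$ on $\mathcal L\zeta^k$, for a nonzero polynomial $V$ of degree less than $2\ell$. This polynomial contradicts Lemma 6.2, which proves the claim.

Thus there are coefficients $\alpha_k\ge0$ for which $(1+\zeta)^d-U(\zeta)$ has at least a double zero at each $\zeta_i$. These coefficients form a compact set, because $U(\zeta_1)$ is prescribed. Choose them so as to minimize $U(1)$, and put $\alpha_0=0$.

We show that the sequence $\binom dk-\alpha_k$, $0\le k\le d$, has at most $2\ell$ sign changes. Its first term is positive. If it had more sign changes, there would be indices $1\le k_0<\dots<k_{2\ell}$ with $\alpha_{k_i}>0$ for all even $i$. Choose a nonzero polynomial $E=\sum_ie_i\zeta^{k_i}$ with $\mathcal LE=0$. By Descartes' rule of signs, its coefficients alternate strictly in sign and its only positive zeros are the nodes. Normalize it so that $e_i<0$ for even $i$. Then $E(1)<0$, and $U+\varepsilon E$ is admissible for small $\varepsilon>0$. This contradicts minimality.

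By Descartes' rule again, the positive zeros of $(1+\zeta)^d-U(\zeta)$ are exactly the $\ell$ double zeros. As this polynomial is positive at the origin, it is nonnegative for $\zeta>0$. Its coefficients have exactly $2\ell$ sign changes, so at least $\ell$ of the $\alpha_k$ are positive. ■

**Proof of Theorem 2.1, part 2.** Take as inputs the $m=2^d$ points $R\epsilon/\sqrt d$, $\epsilon\in\{-1,1\}^d$. For $J\subseteq\mathbb N_d$, let $\chi_J\in\mathbb R^m$ be the vector with entries $\prod_{i\in J}\epsilon_i$. These vectors are orthogonal, and $\chi_\emptyset=\mathbf 1$. With $\zeta=\tanh(2\theta R^2/d)$, the entries of $G_{\mathbf x}(\theta)$ are $\prod_i\frac{1+\zeta\epsilon_i\epsilon_i'}{1+\zeta}$, so that

$$G_{\mathbf x}(\theta)=(1+\zeta)^{-d}\sum_{J\subseteq\mathbb N_d}\zeta^{|J|}\chi_J\chi_J^\top.$$

Choose distinct $\theta_1,\dots,\theta_\ell\in\Theta$ so close to $b$ that Lemma 6.3 applies to the corresponding $\zeta_i$. Put $c=2^{-d}\sum_{k\in\mathbb N_d}\sqrt{\alpha_k}\,\chi_{\mathbb N_k}$. Then $(c,\mathbf 1)=0$ and

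$$F_c(\theta)=\frac{U(\zeta)}{(1+\zeta)^d},\qquad G_{\mathbf x}(\theta)c=(1+\zeta)^{-d}\sum_{k\in\mathbb N_d}\sqrt{\alpha_k}\,\zeta^k\chi_{\mathbb N_k}.$$

Hence $\Theta(c)=\{\theta_1,\dots,\theta_\ell\}$. The vectors $G_{\mathbf x}(\theta_i)c$ are orthogonal to $\mathbf 1$. They are also linearly independent, because at least $\ell$ of the $\alpha_k$ are positive and generalized Vandermonde matrices with distinct positive nodes are nonsingular.

Let $p^*$ give mass $1/\ell$ to each $\theta_i$, and choose $y$ as in Lemma 2.2. That lemma shows that $p^*$ is the only optimal measure. ■

## 7 Summary

We have shown that, for Gaussians of variable width and a model with an offset, the number of kernels in an exact solution is governed by the geometry of the inputs. On a sphere its worst case value lies between $\lfloor T-\frac32T^{1/3}\rfloor$ and $1+T$, where $T=R^2/\sigma^2$. For general inputs a logarithmic term appears, which for a hard margin classifier is the logarithm of the inverse margin. Without an offset the worst case is of order $m$, but for the distributions of Section 5 the count is at most $C\log(2+m/\mu)$, and at most $C$ on a sphere.

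Concerning the question raised in [15], we have not shown that the count itself decreases with $\mu$. We have shown that, in the settings of Theorems 2.1 and 5.1, it stays along the whole path below a bound which is constant or decreasing in $\mu$.

Several questions remain. Our arguments count zeros in one variable, so they do not cover Gaussians with a variable covariance matrix. The constant in Theorem 5.1 comes from compactness, and an explicit value would be useful. Finally, our extremal inputs have large dimension, and we do not know the best constant in Theorem 2.1 for a sphere of fixed dimension.
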